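# Fitting a wrong prior: maximum likelihood and replica symmetry in the mismatched Wigner spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who analyses a spiked Wigner matrix with a wrong prior may end up in a spin-glass phase. We ask whether he can avoid it by fitting the prior by maximum likelihood, inside a family that does not contain the true one. If he fits only the amplitude of Ising spins, we prove that his posterior is replica symmetric at every signal-to-noise ratio above the spectral threshold, for a class of signals that contains all symmetric log-concave laws. Overlap and Mattis magnetization then concentrate on the same value, and the pressure is given by a formula of Bayes-optimal type. This fails for signals with too much mass near zero. If he fits a prior with $k\ge2$ free atoms, replica symmetry holds at high signal-to-noise ratio for every signal with finite fourth moment and at least $k$ support points.

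## 1 Introduction

When the receiver of a spiked Wigner matrix knows the law of the signal, his posterior is a spin glass on the Nishimori line. It is replica symmetric, and its pressure solves a scalar variational problem [1, 2, 3].

With a wrong prior this is no longer so. Camilli, Contucci and Mingione [4] identified the posterior of an Ising receiver with a Sherrington–Kirkpatrick (SK) model with Mattis interaction. They computed its pressure and found a glassy region for Gaussian signals. Parisi-type formulas for general priors were then proved by Guionnet, Ko, Krzakala and Zdeborová [5] and by H.-B. Chen and Issa [6]. In all these formulas the prior is fixed in advance.

The phase diagram of [4] has two coordinates, the channel strength $\mu$ and the signal variance $a$, but the observations depend only on $\mu a^2$. The other direction belongs to the receiver, who moves along it by changing the amplitude of his spins. This suggests a question. *If he lets the likelihood choose the amplitude, or more generally a few parameters of a prior that remains wrong, can he still land in the glassy phase?*

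It is known that stationarity of the likelihood imposes some of the Nishimori identities [7, 8], and tuning a mismatched model so as to enforce them was explored with the cavity method in [9]. But finitely many moment identities do not force the overlap to concentrate. Nonparametric empirical Bayes methods [10] avoid the issue by removing the mismatch. On the spin-glass side, replica symmetry has a first-order characterization [11]. It holds when $\beta^2(1-q)\le1$ [12], and up to the de Almeida–Thouless line for centered Gaussian fields [13] and constant fields [14]. These results do not say where a fitted model lies, and we know of no earlier work that does.

We show that fitting the amplitude gives replica symmetry whenever the modulus of the signal is "new better than used". This class contains the matched Rademacher signal, the Gaussian signal of [4], and every symmetric log-concave law. We also show that the conclusion is false for general signals. Finally, at high signal-to-noise ratio, freeing the atoms and their weights restores it with no shape assumption, because the second-order condition of the fit implies de Almeida–Thouless stability.

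Section 2 states the results and Section 3 translates them into inference. The proofs are in Section 4. Section 5 places the fitted models in the phase diagram, and Section 6 lists what remains open.

## 2 Definitions and Main Results

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., with $a:=\mathbb E\xi^2>0$ and $\mathbb E\xi^4<\infty$. Let $z$ and $z_{ij}$ be standard Gaussians, independent of each other and of the signal. Fix $\mu>0$. For $\sigma,\sigma'\in\mathbb R^N$, the Mattis magnetization and the overlap are
$$m_N=\frac1N\sum_i\xi_i\sigma_i,\qquad q_N=\frac1N\sum_i\sigma_i\sigma_i'.$$
A *prior* is a finitely supported probability measure $Q$ on $\mathbb R$. The Hamiltonian and the random pressure are
$$-H_N(\sigma)=\sqrt{\frac{\mu}{2N}}\sum_{i,j=1}^Nz_{ij}\sigma_i\sigma_j+\frac{N\mu}2m_N^2-\frac{\mu}{4N}\|\sigma\|^4,\qquad p_N(Q)=\frac1N\log\int e^{-H_N}dQ^{\otimes N}.$$
We write $\langle\cdot\rangle_Q$ for the Gibbs average over independent replicas.

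To describe the limit, set
$$\phi_s(y)=\log\int e^{y\sigma-s\sigma^2/2}\,dQ(\sigma),\qquad \eta_s=\phi_s',\qquad \psi_Q(r)=\mathbb E\,\phi_r(r\xi+\sqrt r z).$$
Let $\chi$ be a compactly supported probability measure on $[0,\infty)$. Put $\alpha(s)=\chi([0,s/\mu])$ and take $S$ with $\alpha(S)=1$. Let $\Phi_\chi$ solve
$$\partial_s\Phi+\tfrac12\big(\partial_y^2\Phi+\alpha(s)(\partial_y\Phi)^2\big)=0,\qquad\Phi(S,\cdot)=\phi_S .$$
The choice of $S$ is irrelevant, because $\phi_s$ solves this equation with $\alpha=1$. Then
$$p(Q):=\lim_{N\to\infty}\mathbb Ep_N(Q)=\max_{x\in\mathbb R}\,\inf_\chi\mathcal F(Q,x,\chi),\tag{1}$$
where
$$\mathcal F(Q,x,\chi)=\mathbb E\,\Phi_\chi(0,\mu x\xi)+\frac\mu4\int t^2d\chi(t)-\frac{\mu x^2}2 .$$
For Ising spins, (1) is [4, Theorem 1]. For general $Q$ and bounded $\xi$ it is [6, Theorem 1.2], with the quadratic Mattis term written in dual form. Both sides are continuous under $L^2$ approximation of $\xi$, so truncation removes the boundedness.

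We call $Q$ **replica symmetric** if, at some maximizer $x$ in (1), the infimum is attained at a Dirac mass. We say that $Q$ has the **Nishimori property** if, at every maximizer $x$, the unique minimizer is $\delta_{|x|}$. The second notion is the stronger one.

A prior is **fitted** in a family $\mathcal Q$ if it maximizes $p$ over $\mathcal Q$. We consider two families:
$$\mathcal I=\{I_c=\tfrac12(\delta_c+\delta_{-c}):c\ge0\},\qquad\mathcal A_k=\{\text{priors with at most }k\text{ atoms}\}.$$
Our candidate for the maximal pressure is
$$U(\mathcal Q)=\sup_{Q\in\mathcal Q,\ m\ge0}\Big\{\psi_Q(\mu m)-\frac{\mu m^2}4\Big\}.\tag{2}$$
With the law of $\xi$ in place of $Q$, this is the Bayes-optimal formula of [1, 2].

A nonnegative random variable $X$ is *new better than used* (NBU) [15] if
$$\mathbb P(X\ge s+t)\le\mathbb P(X\ge s)\,\mathbb P(X\ge t)\qquad\text{for all }s,t\ge0 .$$
This holds whenever $t\mapsto\mathbb P(X\ge t)$ is log-concave. In particular $|\xi|$ is NBU if $\xi$ is Rademacher, or symmetric and log-concave.

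**Theorem 1 (Fitted amplitude).** *Let $|\xi|$ be NBU. For every $\mu>0$,*
$$\max_{c\ge0}p(I_c)=U(\mathcal I)=\max_{c,m\ge0}\Big\{\mathbb E\log\cosh\big(c\mu m\xi+c\sqrt{\mu m}\,z\big)-\frac{\mu mc^2}2-\frac{\mu m^2}4\Big\}.\tag{3}$$
*If $\mu a^2\le1$, this value is $0$. If $\mu a^2>1$, the right side has a unique maximizer $(c_*,m_*)$, with positive entries. In that case $I_{c_*}$ is the only fitted prior, it has the Nishimori property, and its maximizers in (1) are $x=\pm m_*$.*

The conclusion passes to the amplitude chosen at finite $N$.

**Corollary 2.** *Let $|\xi|$ be NBU and $\mu a^2>1$. Let $\hat c_N\ge0$ maximize the random function $c\mapsto p_N(I_c)$. Then, in probability,*
$$\hat c_N\to c_*,\qquad\big\langle(|m_N|-m_*)^2+(|q_N|-m_*)^2\big\rangle_{I_{\hat c_N}}\to0 .$$

Some hypothesis on the signal is necessary.

**Proposition 3.** *Suppose that*
$$\kappa:=\liminf_{\varepsilon\downarrow0}\frac{\mathbb P(|\xi|\le\varepsilon)}\varepsilon>\frac3{2\,\mathbb E|\xi|}.\tag{4}$$
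*Then, for all large $\mu$, no prior fitted in $\mathcal I$ is replica symmetric, and $\max_cp(I_c)<U(\mathcal I)$.*

For instance, if $\mathbb P(|\xi|\ge t)=e^{-t^b}$, then (3) holds for all $\mu$ if and only if $b\ge1$. Every signal with an atom at zero satisfies (4).

At large $\mu$, this failure disappears once the atoms are free.

**Theorem 4 (Fitted atoms).** *Let $k\ge2$, and let the law of $\xi$ have at least $k$ points in its support. There is $\mu_0$, depending on $k$ and on this law, such that for $\mu\ge\mu_0$,*
$$\max_{Q\in\mathcal A_k}p(Q)=U(\mathcal A_k),$$
*and every prior fitted in $\mathcal A_k$ has the Nishimori property.*

### 2.1 The Ising family

The scalar problem in (3) can be solved for any signal, NBU or not.

**Proposition 5.** *For $r>0$, the function $c\mapsto\psi_{I_c}(r)$ has exactly one positive critical point $c(r)$, and this is its maximizer. Put*
$$m(r)=c(r)^2\,\mathbb E\tanh^2\big(c(r)(r\xi+\sqrt rz)\big).$$

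1. *$c(r)$ is nonincreasing, with limits $\sqrt a$ at $0$ and $\mathbb E|\xi|$ at $\infty$.*
2. *$m(r)/r$ decreases strictly and continuously from $a^2$ to $0$.*
3. *If $\mu a^2\le1$, then $U(\mathcal I)=0$. Otherwise $U(\mathcal I)>0$, and it is attained only at $(c_*,m_*)=(c(r_*),m(r_*))$, where $r_*$ is the positive solution of $r=\mu m(r)$.*

## 3 Fitted Priors in High Dimensional Inference

Suppose the receiver observes
$$y_{ij}=\sqrt{\frac{\mu}{2N}}\,\xi_i\xi_j+z_{ij},\qquad 1\le i,j\le N,$$
and believes that the $\xi_i$ have law $Q$. His posterior is then $\langle\cdot\rangle_Q$, and $e^{Np_N(Q)}$ is his likelihood ratio against pure noise. So $\hat c_N$ is the maximum likelihood amplitude, a function of the observations. Likewise, a fitted prior minimizes, to leading order in $N$, the cross entropy between the true and the assumed law of the observations.

Expanding the square gives
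$$\frac1{N^2}\big\|\xi\otimes\xi-\langle\sigma\otimes\sigma\rangle\big\|_F^2=\Big(\frac1N\sum_i\xi_i^2\Big)^2-2\langle m_N^2\rangle+\langle q_N^2\rangle .$$
In the setting of Corollary 2, the error of the fitted receiver therefore converges in probability to $a^2-m_*^2$.

He thus beats the null estimator everywhere above the spectral threshold $\mu a^2=1$. His gain $m_*^2$ is also the limit of $N^{-2}\|\langle\sigma\otimes\sigma\rangle\|_F^2$. He can read it off his own estimator, as a matched receiver would, although his prior is wrong.

## 4 Proofs

### 4.1 Tools

Given $Q$ and $r>0$, let $B$ be a Brownian motion independent of $\xi$, and define
$$Y_0=r\xi,\qquad dY_s=\mathbf 1_{s\ge r}\,\eta_s(Y_s)\,ds+dB_s .$$
Put $M_s=\eta_s(Y_s)$ for $s\ge r$, and $M_s=\mathbb E[\eta_r(Y_r)\mid Y_s]$ for $s<r$. By Itô's formula, $M$ is a bounded martingale. Its second moment $\Gamma(s)=\mathbb EM_s^2$ satisfies
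$$\Gamma'(s)=\mathbb E\,\eta_s'(Y_s)^2\quad(s\ge r),\qquad\Gamma'(s)=\mathbb E\big(\mathbb E[\eta_r'(Y_r)\mid Y_s]\big)^2\le\Gamma'(r)\quad(s<r).\tag{5}$$

The next lemma reduces both theorems to one stability estimate. The choice $\chi=\delta_{|x|}$ in its proof was used in the matched case by El Alaoui and Krzakala [3]. The lower bound is the first-variation argument of Auffinger–Chen [16] and Jagannath–Tobasco [11]. We write $\lambda Q$ for the image of $Q$ under $\sigma\mapsto\lambda\sigma$.

**Lemma 6.** *Let $\mathcal Q$ be closed under $Q\mapsto\lambda Q$ for all $\lambda\in\mathbb R$.*

*(i) $\sup_{\mathcal Q}p\le U(\mathcal Q)$.*

*(ii) If $U(\mathcal Q)>0$ is attained at $(Q,m)$ and $r=\mu m$, then $\mathbb E\,\xi\eta_r(Y_r)=\Gamma(r)=m$.*

*(iii) Suppose that $U(\mathcal Q)>0$ is attained and that every optimal pair satisfies*
$$\mu\,\mathbb E\,\eta_s'(Y_s)^2<1\qquad\text{for all }s\ge r.\tag{6}$$
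*Then $\max_{\mathcal Q}p=U(\mathcal Q)$ and every fitted $Q$ has the Nishimori property. If $x$ is a maximizer in (1) for such a $Q$, then $(\operatorname{sgn}(x)Q,|x|)$ is optimal in (2).*

*Proof.* (i) We have $\mathcal F(Q,-x,\chi)=\mathcal F(-Q,x,\chi)$. For $x\ge0$,
$$\inf_\chi\mathcal F(Q,x,\chi)\le\mathcal F(Q,x,\delta_x)=\psi_Q(\mu x)-\frac{\mu x^2}4\le U(\mathcal Q).\tag{7}$$

(ii) Write $\eta=\eta_r(Y_r)$. Gaussian integration by parts gives
$$\partial_r\psi_Q=\mathbb E\xi\eta-\tfrac12\mathbb E\eta^2,\qquad\partial_\lambda\psi_{\lambda Q}\big|_{\lambda=1}=r\,(\mathbb E\xi\eta-\mathbb E\eta^2).\tag{8}$$
At an optimal pair $m>0$, the first expression equals $m/2$, and the second vanishes. The claim follows.

(iii) Fix an optimal pair $(Q,m)$ and a finitely supported $\chi$, and take $S>r$. Let $\alpha_0=\mathbf 1_{[r,\infty)}$ and
$$\widetilde Y_s=r\xi+\int_0^s\alpha(t)M_t\,dt+B_s .$$
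By Itô's formula,
$$\frac d{ds}\mathbb E\,\Phi_\chi(s,\widetilde Y_s)=\alpha\,\mathbb E\big[M_s\,\partial_y\Phi_\chi-\tfrac12(\partial_y\Phi_\chi)^2\big]\le\tfrac12\alpha\Gamma .$$
Since $\phi_S$ is convex, $\phi_S'(Y_S)=M_S$, and $M$ is a martingale,
$$\mathbb E\phi_S(\widetilde Y_S)\ge\mathbb E\phi_S(Y_S)+\int_0^S(\alpha-\alpha_0)\Gamma\,ds .$$
Moreover $\mathbb E\phi_S(Y_S)=\psi_Q(r)+\frac12\int_0^S\alpha_0\Gamma\,ds$. Combining these three facts, and integrating $\int t^2d\chi$ by parts, we obtain
$$\mathcal F(Q,m,\chi)-\mathcal F(Q,m,\delta_m)\ge\frac12\int_0^S(\alpha-\alpha_0)\Big(\Gamma(s)-\frac s\mu\Big)ds.\tag{9}$$
This extends to all $\chi$ by continuity in $\alpha\in L^1$.

By (5), (6) and (ii), the function $\Gamma(s)-s/\mu$ is strictly decreasing and vanishes at $r$. So the right side of (9) is positive unless $\chi=\delta_m$. Hence $p(Q)\ge\mathcal F(Q,m,\delta_m)=U(\mathcal Q)$.

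It follows that, for any fitted prior and any maximizer $x$, both inequalities in (7) are equalities, after a reflection if $x<0$. Applying (9) to the resulting optimal pair gives the Nishimori property. ∎

Theorem 1 rests on the following two lemmas.

**Lemma 7.** *If $X\ge0$ is integrable, NBU and not identically zero, then*
$$\mathbb E[X\tanh X]\;\mathbb E\cosh^{-4}X<\mathbb E\tanh^2X .$$

*Proof.* The functions $f(x)=x\tanh x$ and $g(x)=1-\cosh^{-4}x$ vanish at $0$ and increase on $[0,\infty)$. By the NBU property,
$$\mathbb Ef(X)\,\mathbb Eg(X)\ge\int_0^\infty\!\!\int_0^\infty f'(s)g'(t)\,\mathbb P(X\ge s+t)\,ds\,dt=\mathbb Ef(X)-\mathbb EJ(X),$$
where
$$J(x)=\int_0^xf'(x-t)\cosh^{-4}t\,dt .$$
Thus $\mathbb Ef(X)\,\mathbb E\cosh^{-4}X\le\mathbb EJ(X)$. It remains to prove that $J(x)<\tanh^2x$ for $x>0$.

Put $T=\tanh x$, $u=\tanh t$ and $w=\tanh(x-t)=(T-u)/(1-Tu)$. Then
$$f'(x-t)=w+(1-w^2)\operatorname{artanh}w=2w-\sum_{n\ge1}\frac{2w^{2n+1}}{4n^2-1}\le2w-\frac23w^3 .$$
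Also $\cosh^{-4}t\,dt=(1-u^2)\,du$ and $T^2=\int_0^T2w(1-Tu)\,du$. Since $1-u^2>1-Tu$ on $(0,T)$,
$$\begin{aligned}T^2-J(x)&\ge\int_0^T\Big[\tfrac23w^3(1-u^2)-2wu(T-u)\Big]du\\&>\int_0^T\Big[\frac23\,\frac{(T-u)^3}{(1-Tu)^2}-\frac{2u(T-u)^2}{1-Tu}\Big]du=\frac23\left[\frac{u(T-u)^3}{1-Tu}\right]_{u=0}^{u=T}=0 .\end{aligned}$$
∎

**Lemma 8.** *Let $b=0$ or $b=\tanh$, and let $dX_t=b(X_t)\,dt+dW_t$, where $W$ is a Brownian motion independent of $X_0$. If $|X_0|$ is NBU, then so is $|X_t|$ for every $t>0$.*

*Proof.* Let $u(t,x)=\mathbb P(|X_t|\ge x)$. The transition density is the heat kernel, multiplied by $e^{-t/2}\cosh x/\cosh x_0$ when $b=\tanh$. So $u$ is smooth for $t>0$ and $x\ge0$, and
$$\partial_tu=\tfrac12\partial_x^2u-b\,\partial_xu,\qquad u(t,0)=1,\qquad\partial_xu\le0 .$$
Moreover $u(t,x')\to u(0,x)$ as $(t,x')\to(0,x)$, at every continuity point $x>0$ of $u(0,\cdot)$.

Fix $t,x_1,x_2>0$. Take standard Brownian motions $W^1,W^2$ with correlation $-1/2$, so that $W^1+W^2$ is standard too. Define
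$$dZ^i=-b(Z^i)\,ds+dW^i,\quad Z^i_0=x_i\quad(i=1,2),\qquad Z^3=Z^1+Z^2 .$$
Write $u_i$ and $u_i'$ for $u$ and $\partial_xu$ evaluated at $(t-s,Z^i_s)$. Stop the process $D_s=u_1u_2-u_3$ when $Z^1$ or $Z^2$ hits zero. At such a time $D=0$. Before it, the drift of $D$ is
$$-\tfrac12u_1'u_2'+\big(b(Z^1)+b(Z^2)-b(Z^1+Z^2)\big)u_3'\le0,$$
because $b$ is subadditive on $[0,\infty)$. So $D$ is a bounded supermartingale on $[0,t)$.

Each $Z^i_t$ has a density, by Girsanov's theorem. Hence the NBU property of $|X_0|$ gives $\lim_{s\uparrow t}D_s\ge0$ almost surely. Therefore
$$u(t,x_1)\,u(t,x_2)-u(t,x_1+x_2)=D_0\ge0 .$$
∎

Finally we recall some facts about the SK model with inverse temperature $\beta$ and fields $h\xi_i$. Its limiting pressure $\mathcal P(\beta,h)$ is jointly convex, and by rescaling the spins,
$$\inf_\chi\mathcal F(I_c,x,\chi)=\mathcal P(\sqrt\mu\,c^2,\mu cx)-\log2-\frac{\mu c^4}4-\frac{\mu x^2}2.\tag{10}$$
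Suppose $h\ne0$ and the Parisi measure is $\delta_q$. Then the de Almeida–Thouless condition holds ([17]; for random fields see [18, Lemma 4]):
$$\beta^2\,\mathbb E\cosh^{-4}(h\xi+\beta\sqrt q\,z)\le1.\tag{11}$$
Under the same assumption, let $p_{N,u}$ be the quenched pressure of two replicas constrained to have overlap $u$. We use three forms of the Guerra–Talagrand bound, taken from [18] with identical disorder in the two replicas.

* For $u\le0$, we have $p_{N,u}\le2\mathcal P-\varepsilon_0$ for a fixed $\varepsilon_0>0$ [18, Proposition 3].
* For $0\le u\le q$, we have $p_{N,u}\le2\mathcal P-\frac12(\mathbb E\tanh X_1\tanh X_2-u)^2$ [18, Proposition 4]. Here $X_1-h\xi$ and $X_2-h\xi$ are centered Gaussians, independent of $\xi$, with variance $\beta^2q$ and covariance $\beta^2u$.
* For $u>q$, let $X=h\xi+\beta\sqrt q\,z+\beta\sqrt{u-q}\,z'$, and let $\mathbb E'$ average over the new standard Gaussian $z'$. Then [18, Theorem 2], with levels $(0,q,u,1)$ and exponents $(0,\frac12,1)$, gives for all $\lambda\in\mathbb R$
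$$p_{N,u}\le2\log2+2\,\mathbb E\log\mathbb E'\sqrt{\cosh^2\!X\cosh\lambda+\sinh^2\!X\sinh\lambda}+\beta^2(1-u)-\frac{\beta^2}2(1-q^2)-\lambda u.\tag{12}$$

### 4.2 Proofs of Proposition 5, Theorem 1 and Corollary 2

*Proof of Proposition 5.* The statement depends only on the law of $|\xi|$, so we take $\xi$ symmetric. With $Y=r\xi+\sqrt rz$,
$$\frac1c\,\partial_c\psi_{I_c}(r)=\frac{\mathbb E[Y\tanh cY]}c-r.\tag{13}$$
The right side has negative derivative in $c$, and goes from $r^2a$ to $-r$. This gives the existence, uniqueness and differentiability of $c(r)$. From now on $c=c(r)$ and $T=\tanh cY$. By (8),
$$\mathbb E[(\xi-cT)T]=0.\tag{14}$$

*Monotonicity of $c$.* The derivative $c'(r)$ has the sign of $\partial_c\partial_r\psi_{I_c}$. By (8) and (14), this mixed derivative equals
$$\mathbb E\Big[(\xi-cT)\,T\,\frac{2cY}{\sinh2cY}\Big].\tag{15}$$
We have $\mathbb E[\xi\mid Y=y]=K'(y)/K(y)$, where $K(y)=\mathbb E[e^{-r\xi^2/2}\cosh y\xi]$. Hence $\mathbb E[\xi-cT\mid Y=y]$ has the sign of
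$$\omega(y)=K'(y)\cosh cy-cK(y)\sinh cy .$$
Now $\omega(0)=0$, and
$$\frac{\omega'(y)}{\cosh^2cy}=\mathbb E\Big[e^{-r\xi^2/2}(\xi^2-c^2)\frac{\cosh y\xi}{\cosh cy}\Big]$$
is nondecreasing on $[0,\infty)$, since the integrand is so for each value of $\xi$. So $\omega$ changes sign at most once there, from negative to positive. The factor $2cy/\sinh2cy$ decreases in $|y|$. Comparing with (14), we see that (15) is nonpositive.

*Monotonicity of $m(r)/r$.* Put $v=c^2r$, $h=cr=\sqrt{vr}$ and $w=\sqrt r\xi+z$. By (13),
$$\mathbb E[w\tanh(\sqrt v\,w)]/\sqrt v=1.\tag{16}$$
The left side decreases in $v$. It increases in $r$, because $|w|$ increases stochastically. So $v$ and $h$ both increase strictly with $r$.

Let $G_v(y)=\mathbb E\tanh(y+\sqrt vz)$. By (14),
$$\frac{m(r)}r=c^2\,\frac{\mathbb E[\xi\,G_v(h\xi)]}h.\tag{17}$$
On $(0,\infty)$ we have $2\partial_vG_v=G_v''<0$, since $G_v''$ is the Gaussian smoothing of an odd function that is negative there. Hence the last fraction in (17) is strictly decreasing in both $h$ and $v$, and $m(r)/r$ is strictly decreasing.

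*Limits.* As $r\to0$, (16) forces $v\to0$, and $h^2=vr=o(v)$. Then $\mathbb E\xi T\sim ah$ and $\mathbb ET^2\sim v$. So (14) gives $c^2\to a$, and (17) gives $m(r)/r\to a^2$.

As $r\to\infty$, we have $h\to\infty$. With $\zeta=\xi+z/\sqrt r$, (13) reads $c=\mathbb E[\zeta\tanh h\zeta]$, which tends to $\mathbb E|\xi|$. Also $m(r)/r\le a/r\to0$.

Part 3 follows from part 2, because (8) gives
$$\frac d{dr}\Big(\psi_{I_{c(r)}}(r)-\frac{r^2}{4\mu}\Big)=\frac r2\Big(\frac{m(r)}r-\frac1\mu\Big).$$
∎

*Proof of Theorem 1.* If $\mu a^2\le1$, then $p(I_0)=0=U(\mathcal I)$, and Lemma 6(i) concludes. Otherwise, by Proposition 5 and Lemma 6(iii), it is enough to check (6) for $c=c_*$ and $r=r_*$.

In the time variable $v=c^2s$, the process $X_v=cY_s$ starts from $cr\xi$. It is a Brownian motion until time $c^2r$, and has drift $\tanh$ afterwards. Two applications of Lemma 8 show that $|cY_s|$ is NBU for every $s$.

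The function $f(x)=x\tanh x$ satisfies $\frac12f''(x)+\tanh(x)f'(x)=1$. Stationarity in $c$, that is, the vanishing of (13), says that $\mathbb Ef(cY_r)=c^2r$. By Itô's formula,
$$\mathbb Ef(cY_s)=c^2s\qquad(s\ge r).$$
For such $s$ we have $\Gamma(s)=c^2\,\mathbb E\tanh^2cY_s$ and $\Gamma'(s)=c^4\,\mathbb E\cosh^{-4}cY_s$. Lemma 7 therefore reads
$$s\,\Gamma'(s)<\Gamma(s).$$
So $\Gamma(s)/s$ decreases on $[r,\infty)$, and $\Gamma'(s)<\Gamma(s)/s\le\Gamma(r)/r=1/\mu$. This is (6). ∎

*Proof of Corollary 2.* Call a random sequence *negligible* if, for some $\delta>0$, it is at most $e^{-\delta N}$ with probability tending to one. We first work at $c=c_*$, and fix $\varepsilon>0$.

*Mattis magnetization.* The maximizers in (1) are $\pm m_*$. Replace the Mattis term by $N\nu m_N^2/2$. By [4, Theorem 1 and Corollary 2], the random pressure converges in probability for each $\nu\ge0$, and its limit has derivative $m_*^2/2$ at $\nu=\mu$. Chernoff's bound then shows that the Gibbs mass of $\{||m_N|-m_*|\ge\varepsilon\}$ is negligible.

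*Overlap.* Replace the Mattis term by $N\mu m_*m_N$. In the variables $\sigma/c$ this is an SK model with $\beta^2=\mu c^4$ and $h=cr_*$. By Theorem 1, its Parisi measure is $\delta_q$ with $q=m_*/c^2$. Put
$$d(u)=c^{-2}\,\Gamma(\mu c^2u)-u .$$
As in the proof of Lemma 6, $d$ is strictly decreasing and vanishes at $q$.

At $\lambda=0$ the right side of (12) equals $2\mathcal P$ and has derivative $d(u)$. Its second derivative in $\lambda$ is at most $1$ everywhere. Together with the bound for $u\le q$, this gives
$$p_{N,u}\le2\mathcal P-\tfrac12d(u)^2\qquad(0\le u\le1).$$
Each of the $N+1$ constrained random pressures has fourth central moment $O(N^{-2})$, by Gaussian concentration in the $z_{ij}$ and Burkholder's inequality in the $\xi_i$. The same holds for the unconstrained pressure. By a union bound, which also covers $u\le0$, the SK mass of $\{|q_N-m_*|\ge\varepsilon\}$ is negligible.

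On $\{|m_N-m_*|\le\varepsilon'\}$, the original Gibbs measure has density at most $e^{N\mu\varepsilon'^2/2}$ with respect to the SK one. Take $\varepsilon'$ small, and use the previous step and the spin-flip symmetry. We find that the original Gibbs mass of $\{||q_N|-m_*|\ge\varepsilon\}$ is negligible.

*Random amplitude.* For $\tau\in\{\pm1\}^N$ we have
$$-H_N(c\tau)=c^2A(\tau)-\frac{N\mu c^4}4,\qquad A(\tau)=\sqrt{\frac\mu{2N}}\sum_{i,j}y_{ij}\tau_i\tau_j .$$
With probability tending to one, $\max|A|\le CN$ for a constant $C$. On this event $\hat c_N^2\le4C/\mu$, and the functions $c\mapsto p_N(I_c)$ are uniformly Lipschitz on compact sets. They converge pointwise in probability to a function with unique maximizer $c_*$. Hence $\hat c_N\to c_*$.

The Gibbs measure of $\tau$ at $\hat c_N$ has density at most $\exp(2CN|\hat c_N^2-c_*^2|)$ with respect to the one at $c_*$. So negligible masses stay negligible. Since $|q_N|\le\hat c_N^2$ and $|m_N|\le\hat c_NN^{-1}\sum_i|\xi_i|$, the result follows. ∎

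### 4.3 Proofs of Proposition 3 and Theorem 4

In this subsection $\zeta=Y_r/r=\xi+z/\sqrt r$. Its density is
$$\rho(y)=\sqrt{\frac r{2\pi}}\;\mathbb E\,e^{-r(y-\xi)^2/2}.$$

*Proof of Proposition 3.* We again take $\xi$ symmetric. The function $c\mapsto p(I_c)$ is continuous and tends to $-\infty$, so it has a maximum. Keeping only the configuration $\sigma_i=c\operatorname{sgn}\xi_i$, with $c=\mathbb E|\xi|$ and $\operatorname{sgn}0=1$, shows that this maximum is at least $\mu(\mathbb E|\xi|)^4/4-\log2$. For large $\mu$, a fitted $I_c$ therefore has $c>0$, and its maximizers $x$ are nonzero. By symmetry we take $x>0$.

Suppose the infimum in (1) is attained at some $\delta_q$. A convex function touched from above by a smooth one is differentiable at the contact point, with the same gradient. By (10), $\mathcal F(I_c,x,\delta_q)$ is therefore stationary in $c$ and $x$. It is also stationary in $q$, because its $q$-derivative at $q=0$ is negative. With $\eta=c\tanh\big(c(\mu x\xi+\sqrt{\mu q}\,z)\big)$, the three conditions are
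$$x=\mathbb E\xi\eta,\qquad q=\mathbb E\eta^2,\qquad x\,\mathbb E\xi\eta=q\,\mathbb E\eta^2 .$$
Thus $x=q$, and Proposition 5 gives $(c,x)=(c_*,m_*)$. Let $r=r_*$, which tends to infinity with $\mu$.

By the symmetry of $\xi$, we have $\rho(y)\ge e^{-ry^2/2}\rho(0)$. Moreover
$$\rho(0)=\sqrt{\frac r{2\pi}}\int_0^\infty te^{-t^2/2}\,\mathbb P\big(|\xi|\le t/\sqrt r\big)\,dt,$$
so $\liminf\rho(0)\ge\kappa/2$ by Fatou's lemma. Since $m_*\le c^2$, the left side of (11) satisfies
$$\mu c^4\,\mathbb E\cosh^{-4}(cr\zeta)\ge rc^2\,\mathbb E\cosh^{-4}(cr\zeta)\ge c\,\rho(0)\int_{\mathbb R}\frac{e^{-u^2/(2c^2r)}}{\cosh^4u}\,du .$$
The lower limit of the right side is at least $\mathbb E|\xi|\cdot\frac\kappa2\cdot\frac43>1$. This contradicts (11) for large $\mu$.

Finally, if $\max_cp(I_c)=U(\mathcal I)$, then (7) would make $\delta_x$ a minimizer. So the inequality is strict. ∎

*Proof of Theorem 4.* Let
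$$V_k=\min_{\theta\in\mathbb R^k}\mathbb E\min_j(\xi-\theta_j)^2 .$$
The minimum is attained, and the support assumption gives $V_k<V_{k-1}\le a$ [19, Section 4]. Put $m_\infty=a-V_k>0$. For $Q=\sum_{j\le k}w_j\delta_{\theta_j}$,
$$\psi_Q(r)=\frac{ra+1}2+\mathbb E\log\sum_jw_je^{-r(\zeta-\theta_j)^2/2}.\tag{18}$$

*Existence of optimal pairs.* The sum in (18), multiplied by $e^{z^2/2}$, has mean one. Jensen's inequality then gives $\psi_Q(r)\le ra/2$. On the other hand, put equal weights on an optimal $\theta$, keep only the atom nearest to $\xi$, and take $m=m_\infty$. This gives
$$U(\mathcal A_k)\ge\mu m_\infty^2/4-\log k.\tag{19}$$
For large $\mu$, we may therefore restrict $m$ in (2) to a fixed compact subset of $(0,\infty)$.

Along a maximizing sequence, let $m$, the weights and the atoms converge, the atoms in $[-\infty,\infty]$. The logarithm in (18) is nonpositive. By Fatou's lemma, the limit is at most the value obtained by deleting the atoms that escape. Placing those atoms at $0$ can only increase that value. So $U(\mathcal A_k)$ is attained.

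By Lemma 6, it now suffices to show that every sequence of optimal pairs with $\mu\to\infty$ has a subsequence along which (6) eventually holds. Along any such sequence $r\to\infty$.

*Limit of the atoms.* Pass to a subsequence along which
$$m\to m',\qquad\theta_j\to\theta_j^*\in[-\infty,\infty],\qquad-\tfrac2r\log w_j\to\ell_j\in[0,\infty].$$
Put $V'=\mathbb E\min_j[(\xi-\theta_j^*)^2+\ell_j]\ge V_k$. By (18), (19) and Fatou's lemma,
$$m_\infty^2\le2m'(a-V')-m'^2\le2m'm_\infty-m'^2 .$$
Hence $m'=m_\infty$ and $V'=V_k$.

As $V_k<V_{k-1}$, each index $j$ is the strict minimizer in $V'$ with positive probability. So every $\theta_j^*$ is finite. Every $\ell_j$ is zero, since otherwise lowering it would give a value below $V_k$. It follows that the $\theta_j^*$ are distinct.

Order the atoms increasingly, and set
$$\Delta_j=\theta_{j+1}-\theta_j,\qquad b_j=\frac{\theta_j+\theta_{j+1}}2+\frac{\log(w_j/w_{j+1})}{r\Delta_j}=\frac{\theta_j+\theta_{j+1}}2+o(1).$$

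*Decision boundaries.* Let $\pi_j\propto w_je^{-r(\zeta-\theta_j)^2/2}$ be the scalar posterior weights, so that $\pi_{j+1}/\pi_j=e^{r\Delta_j(\zeta-b_j)}$. The windows $W_j=\{y:|y-b_j|\le r^{-3/4}\}$ are eventually disjoint. Up to errors $o(1/r)$, uniformly in $\zeta$:

* if $\zeta$ lies in no window, then $\pi$ is carried by one atom;
* if $\zeta\in W_j$, then $\pi$ is carried by $\theta_j$ and $\theta_{j+1}$, with $\pi_{j+1}=(1+e^{-r\Delta_j(\zeta-b_j)})^{-1}$.

The density is almost constant on each window. Indeed, if $|\xi-b_j|\le r^{-1/3}$, the Gaussian kernel varies over $W_j$ by a factor $e^{O(r^{-1/12})}$. Otherwise it is at most $\sqrt r\,e^{-r^{1/3}/4}$ there. Hence $\rho(y)=(1+o(1))\rho(b_j)+o(1)$ uniformly on $W_j$.

Let $F$ be Lipschitz with $0<F(t)\le t(1-t)$ on $(0,1)$. A change of variable now gives
$$r\,\mathbb E\big[F(\pi_{j+1});\,\zeta\in W_j\big]=(1+o(1))\,\frac{\rho(b_j)}{\Delta_j}\int_0^1\frac{F(t)}{t(1-t)}\,dt+o(1).\tag{20}$$

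*Second-order optimality.* Move each atom $\theta_j$ to $\theta_j+\varepsilon|\theta_j|$. The second derivative of (18) at $\varepsilon=0$ is nonpositive, which means that
$$r\,\mathbb E\operatorname{Var}_\pi\big(|\sigma|(\zeta-\sigma)\big)\le\mathbb E\sum_j\pi_j\theta_j^2=m+o(1).\tag{21}$$
The last equality uses Lemma 6(ii) and $\mathbb E\operatorname{Var}_\pi(\sigma)=r^{-1/2}\,\mathbb E[z\,\eta_r(Y_r)]\to0$.

For $\zeta\in W_j$, the values of $|\sigma|(\zeta-\sigma)$ at $\theta_j$ and $\theta_{j+1}$ differ by
$$\tfrac12\big(|\theta_j|+|\theta_{j+1}|\big)\Delta_j+o(1)\ge\tfrac12\Delta_j^2+o(1).$$
So on $W_j$ the variance in (21) is at least $\pi_j\pi_{j+1}(\Delta_j^4/4+o(1))$. By (20) with $F(t)=t(1-t)$,
$$\sum_j\rho(b_j)\,\Delta_j^3\le4m+o(1).\tag{22}$$

*Stability.* For $s\ge r$, let $\pi_j(s)\propto w_je^{\theta_jY_s-s\theta_j^2/2}$. By Itô's formula these weights are martingales. Also $\pi(r)=\pi$ and $\eta_s'(Y_s)=\operatorname{Var}_{\pi(s)}(\sigma)$. Take
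$$F(t)=\min\Big\{\frac{t(1-t)}4,\ \frac{4t}{27},\ \frac{4(1-t)}{27}\Big\},\qquad\gamma=4\int_0^1\frac{F(t)}{t(1-t)}\,dt<1 .$$
The function $F$ is concave and dominates $t^2(1-t)^2$. Since the atoms stay bounded, there is a constant $C$ such that, for every probability vector $\pi$ and every admissible $j$,
$$\operatorname{Var}_\pi(\sigma)^2\le\Delta_j^4F(\pi_{j+1})+C(1-\pi_j-\pi_{j+1}),\qquad\operatorname{Var}_\pi(\sigma)^2\le C(1-\pi_j).$$
Both right sides are concave in $\pi$, so they are supermartingales along $\pi(s)$.

Condition on $\zeta$. Use the first bound if $\zeta\in W_j$, and otherwise the second bound with the dominant atom. Since $\mu=r/m$, (20) and (22) give
$$\sup_{s\ge r}\mu\,\mathbb E\,\eta_s'(Y_s)^2\le\frac\gamma{4m}\sum_j\rho(b_j)\Delta_j^3+o(1)\le\gamma+o(1).$$
This proves (6). ∎

## 5 Phase Diagram

Fix the shape of the signal, and use the coordinates $(\mu,a)$ of [4], in which the spins are $\pm1$. Choosing the amplitude $c$ sends $(\mu,a)$ to $(\mu c^4,a/c^2)$. By Proposition 5, the maximizers of the right side of (3) trace the curve
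$$r\longmapsto\Big(\frac{r\,c(r)^4}{m(r)},\ \frac a{c(r)^2}\Big),\qquad r>0 .$$
It leaves from the point $(1,1)$ and meets each level set $\mu a^2=\text{const}>1$ once. Its second coordinate is nondecreasing and tends to $\mathbb E\xi^2/(\mathbb E|\xi|)^2$.

For a Rademacher signal this curve is the Nishimori line $a=1$. For other NBU signals it plays the same role, by Theorem 1. Its asymptote is $a=\pi/2$ for a Gaussian signal and $a=2$ for a Laplace signal. In the Gaussian case, once the curve is located, its replica symmetry also follows from [4, Corollary 11], which covers $a\ge1$.

Under (4), the curve crosses the de Almeida–Thouless line, and the fitted Ising model becomes glassy. If such a signal is symmetric, Proposition 3 and Theorem 4 together show that no prior fitted in $\mathcal A_2$ is symmetric at large $\mu$. A receiver with two free atoms thus breaks the reflection symmetry of his prior and keeps replica symmetry.

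## 6 Conclusions and Outlooks

Maximum likelihood can remove replica symmetry breaking without removing the mismatch. For NBU signals, the first-order condition in a single parameter is enough at every $\mu$ above the spectral threshold. For general signals it is not, but the second-order condition in the atoms takes over at large $\mu$.

Three questions remain. Theorem 1 and Proposition 3 do not classify all signals. The threshold $\mu_0$ in Theorem 4 is not explicit, and we do not know whether a prior fitted in $\mathcal A_k$ can be glassy at intermediate $\mu$. Finally, Theorem 4 concerns the limiting variational problem, and we have not proved the analogue of Corollary 2 for it.

## References

1. J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborová, *Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula*, NIPS (2016).
2. M. Lelarge, L. Miolane, *Fundamental limits of symmetric low-rank matrix estimation*, Probab. Theory Relat. Fields 173 (2019).
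3. A. El Alaoui, F. Krzakala, *Estimation in the spiked Wigner model: a short proof of the replica formula*, ISIT (2018).
4. F. Camilli, P. Contucci, E. Mingione, *An inference problem in a mismatched setting: a spin-glass model with Mattis interaction*, SciPost Phys. 12, 125 (2022); arXiv:2107.11689.
5. A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová, *Estimating rank-one matrices with mismatched prior and noise: universality and large deviations*, arXiv:2306.09283.
6. H.-B. Chen, V. Issa, *Parisi formula and large deviations for mean-field spin glasses with Mattis interactions*, arXiv:2603.12033.
7. Y. Iba, *The Nishimori line and Bayesian statistics*, J. Phys. A 32 (1999).
8. L. Zdeborová, F. Krzakala, *Statistical physics of inference: thresholds and algorithms*, Adv. Phys. 65 (2016).
9. F. Antenucci, F. Krzakala, P. Urbani, L. Zdeborová, *Approximate survey propagation for statistical inference*, J. Stat. Mech. (2019).
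10. X. Zhong, C. Su, Z. Fan, *Empirical Bayes PCA in high dimensions*, J. R. Stat. Soc. B 84 (2022).
11. A. Jagannath, I. Tobasco, *Some properties of the phase diagram for mixed p-spin glasses*, Probab. Theory Relat. Fields 167 (2017).
12. C. Brennecke, H.-T. Yau, *The replica symmetric formula for the SK model revisited*, J. Math. Phys. 63 (2022).
13. W.-K. Chen, *On the Almeida–Thouless transition line in the Sherrington–Kirkpatrick model with centered Gaussian external field*, Electron. Commun. Probab. 26 (2021).
14. P. Lopatto, *Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model*, arXiv:2604.11921.
15. R. E. Barlow, F. Proschan, *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston (1975).
16. A. Auffinger, W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. 335 (2015).
17. F. L. Toninelli, *About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model*, Europhys. Lett. 60 (2002).
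18. W.-K. Chen, *Disorder chaos in the Sherrington–Kirkpatrick model with external field*, Ann. Probab. 41 (2013).
19. S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer (2000).
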